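\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{hyperref}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}

\def\RR{\mathbb{R}}
\def\MM{\mathcal{M}}

\title{Lagrange interpolation with deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Constantinescu and Popescu that deep networks fit every finite data set exactly when the activation function $\sigma$ is locally integrable and non-affine. The proof is Lagrange's interpolation formula, with multiplication replaced by an operation that three neurons compute exactly.

For $d$ data points, $\lceil\log_2 d\rceil$ hidden layers of width $d-1$ suffice. With no regularity assumed, the same argument shows that all data sets can be interpolated if and only if $\sigma-\sigma(0)$ is not additive.

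We also recover the companion results on shallow networks and on universal approximation.
\end{abstract}

\section{Introduction}

The double descent curve of \cite{belkin} is organized around the model size at which the training data begin to be fitted exactly. One therefore wants to know which networks can reach an exact fit at all. Constantinescu and Popescu \cite[Theorem 2.5]{cp} showed that feedforward networks can, for every locally integrable activation function $\sigma$ which is not almost everywhere affine. Our purpose is to give a simpler proof of this theorem.

\subsection{Interpolation by deep networks}

Pinkus \cite[Theorem 5.1]{pinkus} showed that one hidden layer of $d$ neurons interpolates $d$ points if $\sigma$ is continuous and not a polynomial; see \cite[Section 9.1]{pz} for a version with $d-1$ neurons. The proof in \cite{cp} refines that of Pinkus. It projects the data to points $t_i$ on a line and supposes that the functions $(a,b)\mapsto\sigma(at_i-b)$ are linearly dependent. It then mollifies $\sigma$, checks that some mollification is not a polynomial of low degree, differentiates up to $d-1$ times and solves a Vandermonde system. Polynomial activations need a second argument, in which $\sigma$ is composed with itself to raise its degree.

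The closest work to ours in method is that of Carvalho, Costa, Mour\~ao and Oliveira \cite{ccmo}. For continuous non-polynomial $\sigma$, they obtain the linear independence by eliminating one term at a time with finite differences, a classical device in functional equations \cite{kemperman,baker}. This avoids mollification, but it needs Fr\'echet's characterization of polynomials by differences of arbitrary order \cite{frechet}, and the polynomial case remains separate.

Our proof uses a single nonzero second difference of $\sigma$, whatever the number of points. It rests on the observation that Lagrange's formula needs only the following properties of multiplication:
\[
s\cdot 0=0\cdot t=0,\qquad 1\cdot 1=1.
\]
After rescaling, $\sigma(s+t)-\sigma(s)-\sigma(t)+\sigma(0)$ has these properties, so the interpolating network can be written down directly. The argument involves no smoothing, derivatives or determinants, treats polynomial and non-polynomial activations alike, and quotes no earlier result.

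Second differences of a sufficiently regular activation are a familiar way to \emph{approximate} products \cite{ltr,kl,kratsios}. Our operation need not be close to the product, which is why no smoothness is required. To our knowledge, this use of it is new. The integral identity which provides the nonzero second difference comes from Shapiro's treatment of Cauchy's equation \cite{shapiro}.

\subsection{Universal approximation and density}

For continuous $\sigma$, shallow networks are dense in $C(\RR^p)$ exactly when $\sigma$ is not a polynomial \cite{llps}. In \cite[Theorem 3.1]{cp}, this result is combined with an argument for polynomials to show that deep networks are dense exactly when $\sigma$ is not affine. Statements of this kind go back to \cite{dlk,kreinovich,gorban}; see also \cite{kl,kratsios}. For completeness, Section \ref{s:density} derives the density theorem from the same integral identity and the Weierstrass theorem, without using \cite{llps}. The strategy there, averaging $\sigma$ and extracting a quadratic term, is the classical one of \cite{dlk,gorban}.

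\section{Interpolation by deep neural networks}

Throughout, $\sigma:\RR\to\RR$ is defined at every point and acts on vectors coordinatewise. A \emph{data set} is a family $(x_i,y_i)_{i=1}^d$ in $\RR^p\times\RR$ with distinct $x_i$. We take $d\ge2$, since a constant fits a single point.

Let $\MM_0$ be the space of affine functions on $\RR^p$. For $l\ge1$, let $\MM_l$ be the set of feedforward networks
\[
f(x)=W_{l+1}\,\sigma(W_l\,\sigma(\cdots\sigma(W_1x-b_1)\cdots)-b_l)-b_{l+1}
\]
with real output and $l$ hidden layers of arbitrary widths. Networks of equal depth can be placed side by side, so $\MM_l$ is a vector space. It contains the constants, and $\sigma\circ f\in\MM_{l+1}$ whenever $f\in\MM_l$.

We write $\Delta_sg(u)=g(u+s)-g(u)$. For locally integrable $g$ and all $a,s\in\RR$,
\begin{equation}\label{e:swap}
\int_0^a\Delta_sg(u)\,du=\int_0^s\Delta_ag(u)\,du,
\end{equation}
because both sides equal $\int_0^{a+s}g-\int_0^ag-\int_0^sg$.

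\subsection{The general case of non-affine activation functions}

\begin{ass}\label{A:1}
The function $\sigma$ is locally integrable and is not affine.
\end{ass}

A function which is not almost everywhere affine is in particular not affine, so this covers every activation allowed in \cite[Theorem 2.5]{cp}.

\begin{thm}\label{t:main}
Let $(x_i,y_i)_{i=1}^d$ be a data set and let $\sigma$ satisfy Assumption \ref{A:1}. If $l\ge1$, $2^l\ge d-1$ and $h\ge d-1$, then some network $f$ with $l$ hidden layers of width $h$ satisfies $f(x_i)=y_i$ for all $i$.
\end{thm}

\begin{proof}
\emph{Step 1: a substitute for the product.} Put
\[
B(s,t)=\sigma(s+t)-\sigma(s)-\sigma(t)+\sigma(0).
\]
If $B$ vanished identically, each $\Delta_s\sigma$ would be the constant $\sigma(s)-\sigma(0)$. Then \eqref{e:swap} with $a=1$ would read $\sigma(s)-\sigma(0)=s(\sigma(1)-\sigma(0))$, and $\sigma$ would be affine. So we may fix $\alpha,\beta$ with $B(\alpha,\beta)\ne0$ and define
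\[
s\star t=\frac{B(\alpha s,\beta t)}{B(\alpha,\beta)}.
\]
For all real $s,t$ we have
\begin{equation}\label{e:star}
s\star0=0\star t=0,\qquad 1\star1=1.
\end{equation}
If $f,g\in\MM_r$, then $f\star g\in\MM_{r+1}$, being a linear combination of $\sigma(\alpha f+\beta g)$, $\sigma(\alpha f)$, $\sigma(\beta g)$ and $1$.

\emph{Step 2: Lagrange's formula.} Fix $i$. For each $j\ne i$, the affine function
\[
\lambda_{ij}(x)=\frac{\langle x-x_j,\,x_i-x_j\rangle}{\|x_i-x_j\|^2}
\]
equals $1$ at $x_i$ and $0$ at $x_j$. Pad these $d-1$ functions with copies of the constant $1$ to a list of length $2^l$. Combine the entries in pairs using $\star$, and repeat. After $l$ rounds, one function $L_i\in\MM_l$ is left. By \eqref{e:star}, in every round all entries equal $1$ at $x_i$, and for each $j\ne i$ some entry vanishes at $x_j$. Hence $L_i(x_j)=\delta_{ij}$, and
\[
f=\sum_{i=1}^dy_iL_i\in\MM_l
\]
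interpolates the data.

\emph{Step 3: the width.} The values of a neuron at $x_1,\dots,x_d$ form a vector in $\RR^d$. In any hidden layer, we can therefore select at most $d-1$ neurons whose vectors, together with $(1,\dots,1)$, span those of all the others. Delete the others, and absorb the corresponding linear combinations into the weights and biases of the next layer. No later value on the data changes. Do this in each hidden layer, then add neurons with zero outgoing weights to reach width $h$.
\end{proof}

Steps 1 and 2 already prove \cite[Theorem 2.5]{cp} as stated. For example, when $d=5$ and $l=2$,
\[
L_1=(\lambda_{12}\star\lambda_{13})\star(\lambda_{14}\star\lambda_{15}).
\]
If $\sigma(t)=t^2$, then $s\star t=st$ and the $L_i$ are Lagrange polynomials. If $\sigma$ is the ReLU and $(\alpha,\beta)=(1,-1)$, then $s\star t=\sigma(s)+\sigma(-t)-\sigma(s-t)$, which equals $\min(s,t)$ for $s,t\ge0$.

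Integrability served only to show that $B\not\equiv0$. This has the following consequence.

\begin{cor}
Let $\sigma:\RR\to\RR$ be any function, measurable or not. Every data set is interpolated by some network with activation $\sigma$ if and only if $\sigma-\sigma(0)$ is not additive.
\end{cor}

\begin{proof}
Additivity of $\sigma-\sigma(0)$ means that $B\equiv0$. If $B\not\equiv0$, the proof above applies. If $B\equiv0$, then $\sigma(s)+\sigma(t)=\sigma(s+t)+\sigma(0)=2\sigma(\frac{s+t}2)$, so $\sigma$ preserves midpoints. Affine maps do too, hence so does every network. No network can then take the values $0,1,0$ at $-x,0,x$.
\end{proof}

\subsection{Extensions to shallow networks and polynomial activation functions}

The construction of \cite{cp} needs fewer layers when $\sigma$ is a polynomial of higher degree, and only one when it is not a polynomial. We recover these refinements by combining $k$ factors at a time, where $k\ge1$.

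\begin{ass}\label{A:2}
The function $\sigma$ is locally integrable and is not a polynomial of degree less than $k$.
\end{ass}

We need a form of Fr\'echet's theorem \cite{frechet}, which also follows from \eqref{e:swap}.

\begin{lem}\label{l:frechet}
If $g$ is locally integrable and $\Delta_{s_1}\cdots\Delta_{s_k}g(0)=0$ for all $s_1,\dots,s_k\in\RR$, then $g$ is a polynomial of degree less than $k$.
\end{lem}

\begin{proof}
For $k=1$, the hypothesis says that $g$ is constant. Let $k\ge2$. By induction, every $\Delta_ug$ is a polynomial of degree less than $k-1$. Taking $a=1$ in \eqref{e:swap} and writing $g(u+s)=g(s)+\Delta_ug(s)$, we get
\[
g(s)=\int_0^1g(u)\,du+\int_0^s\Delta_1g(u)\,du-\int_0^1\Delta_ug(s)\,du.
\]
The first two terms are polynomials in $s$ of degree less than $k$. So is the third. Indeed, $\Delta_ug(s)=\sum_{j=1}^{k-1}\Delta_ug(j)\,q_j(s)$, where the $q_j$ are the Lagrange polynomials for the nodes $1,\dots,k-1$, and each coefficient $g(j+u)-g(j)$ is integrable over $u\in[0,1]$.
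\end{proof}

\begin{thm}\label{t:k}
Under Assumption \ref{A:2}, the conclusion of Theorem \ref{t:main} holds whenever $l\ge1$, $k^l\ge d-1$ and $h\ge d-1$.
\end{thm}

\begin{proof}
Put
\[
B_k(s_1,\dots,s_k)=\Delta_{s_1}\cdots\Delta_{s_k}\sigma(0)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\,\sigma\Big(\sum_{j\in I}s_j\Big).
\]
By Lemma \ref{l:frechet}, $B_k$ is nonzero at some point $(\alpha_1,\dots,\alpha_k)$. The function
\[
P(s_1,\dots,s_k)=\frac{B_k(\alpha_1s_1,\dots,\alpha_ks_k)}{B_k(\alpha_1,\dots,\alpha_k)}
\]
equals $1$ at $(1,\dots,1)$, and it vanishes when any argument is $0$, since $\Delta_0=0$. Applied to $k$ elements of $\MM_r$, it gives an element of $\MM_{r+1}$. Now carry out Step 2 with a list of length $k^l$, combining the entries in groups of $k$ using $P$. Step 3 is unchanged.
\end{proof}

The case $l=1$, $k=d-1$ contains the theorem on shallow networks \cite[Theorem 2.3]{cp}. In this case our construction is the dual form of the elimination argument in \cite{ccmo}.

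For a polynomial $\sigma$ of degree $m\ge2$ we take $k=m$, and the condition becomes $m^l\ge d-1$. It cannot be weakened for general data. Every element of $\MM_l$ is then a polynomial of degree at most $m^l$, so it cannot take the values $0,\dots,0,1$ at more than $m^l+1$ collinear points.

\section{Density of deep networks}\label{s:density}

We give $C(\RR^p)$ the topology of locally uniform convergence. For approximation we use the true product, which an average of second differences provides in the limit.

\begin{thm}
Let $\sigma$ be continuous. Then $\bigcup_{l\ge1}\MM_l$ is dense in $C(\RR^p)$ if and only if $\sigma$ is not affine.
\end{thm}

\begin{proof}
If $\sigma$ is affine, all networks lie in the proper closed subspace $\MM_0$. Otherwise, take $\alpha,\beta$ as in Step 1 and let $D=\Delta_\alpha\Delta_\beta\sigma$, so that $D(0)=B(\alpha,\beta)\ne0$. Applying \eqref{e:swap} once in each variable gives
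\[
Q(s,t):=\int_0^\alpha\!\!\int_0^\beta\Delta_s\Delta_t\sigma(u+v)\,dv\,du=\int_0^s\!\!\int_0^tD(u+v)\,dv\,du.
\]
The Riemann sums of the first integral are networks in $(s,t)$ with one hidden layer. They converge to $Q$ locally uniformly, because $\sigma$ is uniformly continuous on bounded intervals. The second integral shows that
\[
\frac{Q(\epsilon s,\epsilon t)}{\epsilon^2D(0)}=\int_0^s\!\!\int_0^t\frac{D(\epsilon u+\epsilon v)}{D(0)}\,dv\,du\xrightarrow[\epsilon\to0]{}st
\]
locally uniformly. Thus $st$ is a locally uniform limit of networks $N_n(s,t)$ with one hidden layer.

The closure $\overline{\MM_r}$ is a vector space containing the constants. By uniform continuity on bounded intervals, composition with $\sigma$ maps it into $\overline{\MM_{r+1}}$. For $f,g\in\overline{\MM_r}$ we therefore have $fg=\lim_nN_n(f,g)\in\overline{\MM_{r+1}}$. By induction on $l$, the space $\overline{\MM_l}$ contains all products of $2^l$ affine functions, and hence all polynomials of degree at most $2^l$. Polynomials are dense in $C(\RR^p)$ by the Weierstrass theorem, which completes the proof.
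\end{proof}

\section{Extensions and Comments}

The functions $L_i$ do not depend on the labels, and Step 3 preserves all their values on the data at once. The hidden layers can thus be chosen from $x_1,\dots,x_d$ alone. In particular, the formula $f=\sum_iy_iL_i$ also interpolates labels $y_i\in\RR^q$, with the same depth and width.

For smooth non-affine $\sigma$, the description of the global minima in \cite[Corollary 2.6]{cp} follows by Cooper's argument \cite{cooper}. Fix an architecture as in Theorem \ref{t:main}, with $n$ parameters. The map $\RR^n\to\RR^d$ which sends the parameters to $(f(x_1),\dots,f(x_d))$ is smooth and onto. By Sard's theorem, almost every label vector is a regular value. For such labels, the interpolating parameters form a nonempty submanifold of dimension $n-d$.

The results of \cite{cp} on the Hessian and on random initialization are separate from the interpolation theorem, and we do not treat them here.

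\end{document}
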